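# Symmetric Nonnegative Matrix Factorization from $\sqrt k$ Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms for rank-$k$ Symmetric Nonnegative Matrix Factorization (SymNMF) compress the input $X$ to a sketch of size at least $k$. We show that the right size is about $\sqrt k$. For every symmetric $X$, one can compute in polynomial time a matrix of rank $\tilde O(\sqrt k/\epsilon^2)$ whose optimal rank-$k$ SymNMF is within $\epsilon\|X\|_F^2$ of optimal for $X$. A factorization of this quality is also determined by $\tilde O(\sqrt k/\epsilon^2)$ nonadaptive matrix–vector products. For $\epsilon\ge k^{-1/4}$ the number of products is optimal up to logarithms, even for adaptive algorithms and nonnegative inputs. Dropping either the symmetry or the nonnegativity of the factors raises the cost to nearly $k$. For relative error $1+\epsilon$ the comparison reverses: SymNMF takes $\tilde\Theta(k/\epsilon)$ products for every $k\ge2$, whereas $\tilde O(k/\epsilon^{1/3})$ suffice for unconstrained approximation. None of the bounds depends on the order of $X$.

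## 1. Introduction

We determine how far the input to SymNMF can be compressed. SymNMF fits a symmetric matrix $X$ by $HH^T$, where $H$ is nonnegative and has $k$ columns. It is a standard method for graph clustering [10], and its solvers spend most of their time multiplying by $X$.

Hayashi, Aksoy, Ballard and Park [9] introduced two randomized algorithms to reduce this cost. One replaces $X$ by a low-rank approximate input (LAI) of rank at least $k$. The other samples rows for each least squares subproblem, and its guarantee requires order $k\log k$ of them. Their analysis leaves open how much of $X$ is needed to find a factorization of prescribed accuracy. One would expect $k$ to be the minimum, since a single product $XH$ already takes $k$ matrix–vector products. This expectation is wrong. We give:

- an LAI of rank $\tilde O(\sqrt k/\epsilon^2)$ that preserves the SymNMF objective at every $H\ge0$;
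- a one-pass sketch of $\tilde O(\sqrt k/\epsilon^2)$ products from which the objective can be estimated at every $H\ge0$ in polynomial time;
- lower bounds that match both results up to logarithms whenever $\sqrt k/\epsilon^2\le k$;
- nearly matching upper and lower bounds of order $k/\epsilon$ for relative error.

The saving comes from the absence of cancellation. Nonnegative columns that overlap heavily give $HH^T$ a large norm. A factorization of bounded norm therefore has columns that are, on average, sparse in a weighted sense. This requires no assumption on $X$.

Section 2 states the results and reviews earlier work. Section 3 constructs the LAI and Section 4 the one-pass sketch. Section 5 proves the matching lower bounds, and Section 6 treats relative error.

## 2. Preliminaries

| Symbol | Meaning |
|---|---|
| $X$ | nonzero symmetric $m\times m$ input |
| $H$, $h_j$, $Y$ | a matrix in $\mathbb R_+^{m\times k}$, its $j$th column, and $HH^T$ |
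| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $C$, $c$, $\lesssim$ | positive absolute constants, inequality up to such a constant |
| $\tilde O$, $\tilde\Theta$ | bounds that omit logarithmic factors |
| Gaussian sketch | matrix with $s$ rows and independent $N(0,1/s)$ entries |

The SymNMF objective and its optimal value are
$$f(H)=\|X-HH^T\|_F^2,\qquad \upsilon^2=\min_{H\ge0}f(H).$$
We always have $\operatorname{tr}Y\le\sqrt k\|Y\|_F$. A minimizer $H^*$ is optimally scaled, so $\|Y^*\|_F\le\|X\|_F$.

A *product* is an evaluation $z\mapsto Xz$ in exact arithmetic. In the lower bounds, algorithms may be randomized and adaptive, and they may do unlimited computation between products.

### 2.1. Statement of Results

Call a function $\phi$ an *$\epsilon$-model* of $X$ if
$$|\phi(H)-\langle X,Y\rangle|\le\epsilon\|X\|_F\|Y\|_F\quad\text{for all }H\in\mathbb R_+^{m\times k}.\tag{2.1}$$
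A symmetric matrix $\hat X$ is an $\epsilon$-model if $\phi(H)=\langle\hat X,Y\rangle$ is one. The model objective is $\hat f(H)=\|Y\|_F^2-2\phi(H)$. For a matrix model, minimizing $\hat f$ is exactly SymNMF of $\hat X$.

**Proposition 2.1.** *Let $\epsilon\le1/4$ and $\delta\le1$. If $\hat f(H)\le\inf\hat f+\delta\|X\|_F^2$, then $f(H)\le\upsilon^2+(\delta+8\epsilon)\|X\|_F^2$.*

*Proof.* Scale so that $\|X\|_F=1$. Since $\hat f(0)=0$, we have $\|Y\|_F^2-\frac52\|Y\|_F\le1$, and so $\|Y\|_F\le3$. Then
$$f(H)-1\le\hat f(H)+6\epsilon\le\hat f(H^*)+\delta+6\epsilon\le\upsilon^2-1+\delta+8\epsilon.\qquad\square$$

**Theorem 2.2 (rank).**

*(a) For $\epsilon\le1/4$, a randomized polynomial-time algorithm computes a matrix of rank $O(\sqrt k\,\epsilon^{-2}\log^2(2k/\epsilon))$ that is an $\epsilon$-model of $X$ with probability at least $0.9$.*

*(b) For $k\ge C$ and $\epsilon\le c$, there is a nonnegative $X$ whose matrix $\epsilon$-models all have rank $\Omega(\min\{\sqrt k/\epsilon^2,k\})$.*

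**Theorem 2.3 (products, additive error).**

*(a) For $\epsilon\le1/4$, from $O(\sqrt k\,\epsilon^{-2}\log^3(2k/\epsilon))$ nonadaptive products one obtains a function that is an $\epsilon$-model of $X$ with probability at least $0.9$. It can be evaluated to any precision in polynomial time by convex programming. Consequently, this many products suffice to find $H\ge0$ with*
$$f(H)\le\upsilon^2+\epsilon\|X\|_F^2.\tag{2.2}$$

*(b) For $k\ge C$ and $\epsilon\le c$, an algorithm that attains (2.2) with probability $2/3$ on all nonnegative inputs needs $\Omega(\min\{\sqrt k/\epsilon^2,k\}/\log k)$ products.*

**Theorem 2.4 (products, relative error).**

*(a) For $\epsilon,\zeta\in(0,1/2]$, $O(k\epsilon^{-1}\log^{3/2}(2k/(\epsilon\zeta)))$ products, made in two rounds, suffice to find with probability at least $0.9$ a matrix $H\ge0$ with*
$$f(H)\le(1+\epsilon)\upsilon^2+\zeta\|X\|_F^2.\tag{2.3}$$

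*(b) For $k\ge2$, $\epsilon\le c$ and $0\le\zeta\le(\epsilon/k)^{41}$, an algorithm that attains (2.3) with probability $2/3$ on all nonnegative inputs needs $\Omega(k/\epsilon)$ products.*

The statements about finding $H$ count products, and the final minimization is by exhaustive search. Exact minimization of $f$ is NP-hard already for $k=2$ [17]. Proposition 2.1 applies equally to the output of any heuristic run on a model.

### 2.2. Gaussian Sketching

For a bounded set $K$, let $\operatorname{rad}K=\sup_{z\in K}\|z\|$ and $\gamma(K)=\mathbb E\sup_{z\in K}|\langle g,z\rangle|$, where $g$ is standard Gaussian. Then $\operatorname{rad}K\lesssim\gamma(K)$. Let $S$ be a Gaussian sketch and let $G$ have independent $N(0,1)$ entries. We use Gaussian concentration, the usual singular value bounds for Gaussian and sign matrices [18], and the following facts.

**Matrix deviation [11].** With probability at least $1-2e^{-u^2}$, every $z\in K$ satisfies $|\|Sz\|-\|z\||\lesssim(\gamma(K)+u\operatorname{rad}K)/\sqrt s$. Integration gives
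$$\mathbb E\sup_{z\in K}(\|Sz\|-\|z\|)^2\lesssim\gamma(K)^2/s.\tag{2.4}$$
If $K_1,K_2$ lie in the unit ball and $\gamma(K_i)\le\omega$, then polarization, with (2.4) applied to $K_1\pm K_2$, gives
$$\mathbb E\sup_{x\in K_1,\,y\in K_2}|\langle Sx,Sy\rangle-\langle x,y\rangle|\lesssim\omega/\sqrt s+\omega^2/s.\tag{2.5}$$

**Sudakov–Fernique [18].** If $0\in K$, $\psi(0)=0$ and $\|\psi(x)-\psi(y)\|\le\|A(x-y)\|$ on $K$, then $\gamma(\psi(K))\le2\gamma(AK)$.

**Chevet [18].** If $K=-K$, then $\mathbb E\sup_{x,y\in K}x^TGy\le2\gamma(K)\operatorname{rad}K$. Also $\mathbb E\|AS^T\|\le\|A\|+\|A\|_F/\sqrt s$.

**Hanson–Wright [18].** For square $A$, with probability at least $1-2e^{-u}$,
$$|\operatorname{tr}(SAS^T)-\operatorname{tr}A|\lesssim\|A\|_F\sqrt{u/s}+\|A\|u/s.\tag{2.6}$$

**Adaptive queries.** The next two facts follow from rotation invariance by induction on the queries; see [16].

1. Suppose that a deterministic algorithm has multiplied $G$ and $G^T$ by vectors whose spans have projectors $Q$ and $P$, respectively. Given the answers, $G-P^\perp GQ^\perp$ is known, and $P^\perp GQ^\perp$ is distributed as $P^\perp G'Q^\perp$ for an independent copy $G'$.
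2. Let $\Gamma=(G+G^T)/\sqrt2$ be queried at orthonormal vectors. Given the past, the part of each answer orthogonal to the earlier queries is a centered Gaussian vector with covariance at least the identity on that subspace. The rest of the answer is determined by the past.

By the second fact and the chain rule, the transcripts of $T$ products with $A+\sigma\Gamma$ and with $A'+\sigma\Gamma$, for symmetric $A$ and $A'$, satisfy
$$\mathrm{KL}\le T\|A-A'\|^2/(2\sigma^2).\tag{2.7}$$

### 2.3. Related Work

#### 2.3.1. Randomized NMF

Hayashi et al. [9], following Zhou, Cichocki and Xie [21], bound the residual of an optimal factorization of an LAI by $\upsilon+2\mu$, where $\mu$ is the Frobenius error of the LAI. This bound is weak when $X$ is far from low rank. Chaudhry and Rebrova [5] prove constant-factor guarantees for compressed NMF with sketches of size at least $k$. Sharan et al. [15] recover factors from compressed data under an assumption of sparsity. We know of no earlier guarantee for general SymNMF inputs with a sketch of size $o(k)$.

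#### 2.3.2. Other Low-rank Approximations

Unconstrained rank-$k$ approximation with relative error $1+\epsilon$ takes $\tilde O(k/\epsilon^{1/3})$ products [3]; see [20] for lower bounds. Oblivious sketches of size $O(k/\epsilon^2)$ preserve the cost of every rank-$k$ projection [6]. For $k$-means, dimension $O(\epsilon^{-2}\log(k/\epsilon))$ preserves the cost of every partition [12]. That is the closest precedent for going below $k$, but it concerns hard assignments. Amsel et al. [2] approximate a matrix from any finite family $\mathscr F$ with $\tilde O(\sqrt{\log|\mathscr F|})$ products. On a net of SymNMF solutions this bound grows with $m$.

Several of our tools are borrowed. Random projection of matrix factors is used to bound approximate rank in [1]. Deflation before trace estimation is the idea of Hutch++ [13]. Section 6.2 combines quiet planting [4], truncated likelihood ratios [16], and a dominant last row and column as in [17].

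## 3. SymNMF with an Input of Rank $\sqrt k$

### 3.1. Weighted Sparsity of Nonnegative Factors

For a nonzero $v\in\mathbb R_+^m$, define a norm and its unit ball by
$$N_v(h)=\sum_iv_i|h_i|+k^{-1/4}\|v\|\|h\|,\qquad K_v=\{h:N_v(h)\le1\}.$$
Note that $\operatorname{rad}K_v\le k^{1/4}/\|v\|$. The following lemma is the only place where Sections 3 and 4 use nonnegativity.

**Lemma 3.1.** *Every $H\in\mathbb R_+^{m\times k}$ satisfies $\sum_jN_v(h_j)^2\le4\|v\|^2\|Y\|_F$.*

*Proof.* Since $H\ge0$, we have $\sum_j(\sum_iv_i|H_{ij}|)^2=v^TYv\le\|v\|^2\|Y\|_F$. Also $k^{-1/2}\sum_j\|h_j\|^2\le\|Y\|_F$. Apply $(a+b)^2\le2a^2+2b^2$. $\square$

**Lemma 3.2.** *Let $F\ne0$ have $m$ rows.*

*(a) If $v$ lists the row norms of $F$, then $\gamma(F^TK_v)\lesssim\sqrt{\log2k}$.*

*(b) Let $v$ list the row norms of $FS^T$, where $S$ is a Gaussian sketch with $s\ge C\log2k$ rows. With probability at least $0.98$, the same bound holds and $\frac12\|F\|_F\le\|v\|\le2\|F\|_F$.*

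*Proof.* Let $t^2=2\log2k$ and $e=(|Fg|-tv)_+$, taken entrywise. For $h\in K_v$,
$$|\langle Fg,h\rangle|\le t\sum_iv_i|h_i|+\|e\|\|h\|\le t+k^{1/4}\|e\|/\|v\|.$$
A standard normal $\xi$ satisfies $\mathbb E(|\xi|-a)_+^2\le\exp(-a^2/2)$ for $a\ge0$. In case (a) this gives $\mathbb E\|e\|^2\le\|F\|_F^2/(2k)$, and $\|v\|=\|F\|_F$.

In case (b), $v_i$ is the true row norm times a factor $\chi_i$, where $s\chi_i^2$ is chi-squared with $s$ degrees of freedom. For $s\ge t^2$,
$$\mathbb E\exp(-t^2\chi_i^2/2)=(1+t^2/s)^{-s/2}\le(2k)^{-1/2}.$$
Hence $\mathbb E_S\mathbb E_g\|e\|\le k^{-1/4}\|F\|_F$. Moreover, $\|v\|^2$ has mean $\|F\|_F^2$ and variance at most $2\|F\|_F^4/s$. The inequalities of Markov and Chebyshev finish the proof. $\square$

### 3.2. The Low-rank Input and Its Approximation Error

Truncation to rank $o(k)$ would discard most of a matrix such as $I_k$. We instead compress each part of the spectrum without bias.

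**Algorithm Band-LAI.**

1. Compute an eigenvalue decomposition of $X$. Discard the eigenvalues of magnitude at most $\epsilon\|X\|_F/(2\sqrt k)$.
2. Split the rest into $O(\log(2k/\epsilon))$ bands. In band $b$, the eigenvalues have a common sign $\sigma_b$ and magnitudes in $(\lambda_b/2,\lambda_b]$. Write this part of $X$ as $\sigma_bF_bF_b^T$.
3. Draw Gaussian sketches $S_b$ with $s=\lceil C\sqrt k\,\epsilon^{-2}\log2k\rceil$ rows. Return
$$\hat X=\sum_b\sigma_bF_bS_b^TS_bF_b^T.$$

*Proof of Theorem 2.2(a).* The rank bound is immediate. By homogeneity assume $\|X\|_F=\|Y\|_F=1$. The discarded part changes $\langle X,Y\rangle$ by at most $\epsilon\operatorname{tr}Y/(2\sqrt k)\le\epsilon/2$.

Let $P_b$ be the spectral projector of band $b$, and put
$$m_b=\|F_bF_b^T\|_F^2,\qquad t_b=\|F_b\|_F^2,\qquad\tau_b=\operatorname{tr}(P_bY).$$
Then $\sum m_b\le1$ and $\sum\tau_b\le\sqrt k$. In addition,
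$$t_b\le2m_b/\lambda_b\le4\sqrt k\,m_b/\epsilon,\qquad\|F_b^TH\|_F^2\le\lambda_b\tau_b.$$

Let $v$ list the row norms of $F_b$, and set $D_b=\sup_{h\in K_v}|\|S_bF_b^Th\|-\|F_b^Th\||$. Lemma 3.2(a) and (2.4) give $\mathbb ED_b^2\lesssim\log(2k)/s$. By Lemma 3.1,
$$\big|\|S_bF_b^TH\|_F-\|F_b^TH\|_F\big|\le D_b\Big(\sum_jN_v(h_j)^2\Big)^{1/2}\le2D_b\sqrt{t_b}.$$
The error in band $b$ is the difference of the squares of these two norms. It is therefore at most
$$4D_b\sqrt{t_b\lambda_b\tau_b}+4D_b^2t_b\le6D_b\sqrt{m_b\tau_b}+16\sqrt k\,D_b^2m_b/\epsilon.$$

Put $\Psi=\sqrt k\sum_bm_bD_b^2$, which does not depend on $H$. By Cauchy–Schwarz, the total error over the bands is at most $6\sqrt\Psi+16\Psi/\epsilon$. Since $\mathbb E\Psi\lesssim\sqrt k\log(2k)/s$, we have $\Psi\le\epsilon^2/400$ with probability at least $0.9$. This total is then below $\epsilon/2$. $\square$

### 3.3. Discussion of Band-LAI

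A band of dimension at most $s$ can be kept exactly, which makes its $D_b$ zero. This is a spectral counterpart of the hybrid sampling analyzed in [9].

In factored form, $\hat XH$ costs $\tilde O(mk^{3/2}/\epsilon^2)$ operations. For fixed $\epsilon$ and large $k$, this is less than the cost of forming $H^TH$.

The Frobenius error of $\hat X$ can be much larger than $\|X\|_F$. Thus the quantity $\mu$ in the bound $\upsilon+2\mu$ does not determine whether an LAI is useful for SymNMF.

## 4. SymNMF via a One-pass Sketch

Band-LAI needs many products to find its bands. We now estimate $h^TXh$ directly from a sketch, simultaneously for all $h\in K_v$.

The estimate $\langle SXh,Sh\rangle$ is not uniformly accurate, because $h$ can be correlated with $S$. We therefore apply it to the increments along a path of regularized approximations of $h$. Early points on the path range over small sets, and late increments are nearly annihilated by $X$.

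### 4.1. The Estimator

**Algorithm Path-Sketch.** Let $s=4^J$ be of order $C\sqrt k\,\epsilon^{-2}\log^3(2k/\epsilon)$.

1. Draw independent Gaussian sketches $S_0,S_1,S_2$ with $s$ rows. Compute $S_iX=(XS_i^T)^T$.
2. Let $v$ list the row norms of $XS_0^T$. Put $K=K_v$, $R=k^{1/4}/\|v\|$, $w=\sqrt{\log2k}$ and $r_b=2^{-b}w$.
3. For $h\in K$, set $g_0=0$ and
$$g_b=g_b(h)=\operatorname*{arg\,min}_{g\in K}\ \|S_1X(g-h)\|^2+(r_b/R)^2\|g\|^2,\qquad1\le b\le J.\tag{4.1}$$
Define
$$\hat q(h)=\sum_{b=1}^J\big\langle S_2X(g_b-g_{b-1}),\ S_2(g_b+g_{b-1})\big\rangle.$$
4. Define $\phi(H)=\sum_{j:h_j\ne0}N_v(h_j)^2\,\hat q\big(h_j/N_v(h_j)\big)$.

**Complexity.** The algorithm makes $3s$ nonadaptive products. One evaluation of $\phi$ solves $kJ$ strongly convex programs and makes no further use of $X$.

### 4.2. Analysis of Path-Sketch

*Proof of Theorem 2.3(a).* Condition on the event of Lemma 3.2(b) for $S_0$, so that $\gamma(XK)\lesssim w$ and $\|v\|\le2\|X\|_F$.

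*Two properties of $S_1$.* With probability at least $0.98$,
$$\|Xz\|\le\|S_1Xz\|+Cw/\sqrt s\quad\text{for all }z\in2K,\qquad\gamma(S_1XK)\lesssim w.\tag{4.2}$$
The first property follows from (2.4) and Markov's inequality. For the second, $S_1^Tg$ is distributed as $\|g\|/\sqrt s$ times an independent standard Gaussian vector. Hence $\mathbb E\gamma(S_1XK)\le\gamma(XK)$, and Markov's inequality applies again. Condition on (4.2).

*Accuracy of the path.* Comparing with $g=h$ in (4.1) gives $\|S_1X(g_b-h)\|\le r_b$. Since $w/\sqrt s=r_J\le r_b$, (4.2) yields
$$\|X(g_b-h)\|\lesssim r_b.\tag{4.3}$$
This also holds for $b=0$, because $\operatorname{rad}(XK)\lesssim w$.

*Size of the range.* Let $g=g_b(h)$, $g'=g_b(h')$ and $A=S_1X$. Adding the optimality conditions of the two programs gives
$$\|A(g-g')\|^2+(r_b/R)^2\|g-g'\|^2\le\langle A(h-h'),A(g-g')\rangle.$$
It follows that $\|g-g'\|\le(R/r_b)\|A(h-h')\|$. Also $g_b(0)=0$. By Sudakov–Fernique and (4.2),
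$$\gamma(g_b(K))\lesssim Rw/r_b=2^bR.\tag{4.4}$$

*Error at one level.* Let $h$ range over $K$. By (4.3), the vectors $X(g_b-g_{b-1})/(Cr_b)$ lie in the unit ball. They also lie in $2XK/(Cr_b)$, so they form a set with $\gamma\lesssim2^b$. By (4.4), the vectors $(g_b+g_{b-1})/(2R)$ likewise form a subset of the unit ball with $\gamma\lesssim2^b$.

Both sets are independent of $S_2$, and $2^b\le\sqrt s$. By (2.5), the $b$th term of $\hat q(h)$ approximates $\langle X(g_b-g_{b-1}),g_b+g_{b-1}\rangle$ with an error whose supremum over $K$ has expectation
$$O(r_bR\,2^b/\sqrt s)=O(Rw/\sqrt s).$$

*Summation.* Because $X$ is symmetric, the exact terms telescope to $g_J^TXg_J$. By (4.3),
$$|h^TXh-g_J^TXg_J|\le2R\|X(h-g_J)\|\lesssim Rw/\sqrt s.$$
So with probability at least $0.98$, $\sup_{h\in K}|\hat q(h)-h^TXh|\lesssim JRw/\sqrt s$. Lemma 3.1 now gives, for all $H\ge0$,
$$|\phi(H)-\langle X,Y\rangle|\lesssim\frac{JRw}{\sqrt s}\|v\|^2\|Y\|_F\lesssim\frac{k^{1/4}\log s\,\sqrt{\log2k}}{\sqrt s}\|X\|_F\|Y\|_F.$$
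Our choice of $s$ gives (2.1). For (2.2), use $\epsilon/9$ in place of $\epsilon$, minimize $\hat f$ over a fine grid, and apply Proposition 2.1. $\square$

## 5. Lower Bounds for Additive Error

### 5.1. A Family of Completely Positive Matrices

Let $k$ be large and $n=\lfloor(k-1)/2\rfloor$. For a parameter $\delta\in[n^{-1/4},1]$, put $d=\sqrt n/\delta^2$, so that $\sqrt n\le d\le n$. A *signing* of a $0/1$ matrix replaces each $1$ by $\pm1$.

**Lemma 5.1.** *There is a matrix $P\in\{0,1\}^{n\times n}$ with $N\in[nd/2,2nd]$ ones and $\|P^TP\|_F\lesssim d^2$, such that at least half of its signings $\Xi$ satisfy $\|\Xi\|\lesssim\sqrt d$.*

*Proof.* Choose the entries of $P$ independently with mean $d/n$, and sign them at random. The number of ones concentrates around $nd$. Since $n\le d^2$,
$$\mathbb E\|P^TP\|_F^2\le n(d^2+d)+n^2(d^4/n^2+d^2/n)\le4d^4.$$
By Seginer's theorem [14], a matrix with independent, identically distributed centered entries has expected norm at most a constant times its expected largest row or column norm. Since $d\ge\sqrt n$, a Chernoff bound then gives $\mathbb E\|\Xi\|\lesssim\sqrt d$. Apply Markov's inequality, first to $P$ and then to the signs. $\square$

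For a signing $\Xi$, define
$$F=\begin{bmatrix}n^{-1/4}I_n\\ \Xi/d\end{bmatrix},\qquad Y_\Xi=FF^T+|F||F|^T=2F_+F_+^T+2F_-F_-^T,$$
where $|F|$ and $F_\pm$ are taken entrywise. Thus $Y_\Xi$ has a nonnegative factor with $2n$ columns, and
$$\|Y_\Xi\|_F\le2\big\||F|^T|F|\big\|_F\lesssim1.$$
The lower left block of $Y_\Xi$ is $\beta(P+\Xi)$, where $\beta=\delta/\sqrt{nd}$.

### 5.2. Rank

*Proof of Theorem 2.2(b).* Let $X$ be symmetric, with zero diagonal blocks and lower left block $P+\Xi$. Then $X\ge0$ and $\|X\|_F\lesssim\sqrt N$. Suppose that for every signing $\Xi$ this matrix has an $\epsilon$-model $\hat X$ of rank at most $l$.

For any signing $\Theta$, the difference $Y_\Theta-Y_{-\Theta}$ has zero diagonal blocks and lower left block $2\beta\Theta$. Apply (2.1) to both matrices and maximize over $\Theta$. This gives
$$\sum_{P_{ij}=1}|(\hat X_{21})_{ij}-1-\Xi_{ij}|\lesssim\epsilon\sqrt N/\beta\lesssim\epsilon N/\delta.$$
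Take $\delta=\max\{C\epsilon,n^{-1/4}\}$. Then $(\hat X_{21})_{ij}-1$ has the sign of $\Xi_{ij}$ in at least $99\%$ of the $N$ positions. Since this holds for all $2^N$ signings, at least $2^{N/2}$ sign patterns must occur.

These $N$ numbers are quadratic polynomials in the $2nl$ entries of a factorization of $\hat X_{21}$. If $2nl\le N$, Warren's theorem [19] allows at most $(CN/(nl))^{2nl}$ sign patterns. Hence $nl\gtrsim N$ in all cases, and $l\gtrsim d\gtrsim\min\{\sqrt k/\epsilon^2,k\}$. $\square$

### 5.3. Products

*Proof of Theorem 2.3(b).* Among the signings with $\|\Xi\|\lesssim\sqrt d$, greedily select $e^{cN}$ that differ pairwise in at least $N/4$ positions. Distinct members satisfy
$$\|Y_\Xi-Y_{\Xi'}\|_F\ge\delta,\qquad\|Y_\Xi-Y_{\Xi'}\|\lesssim\beta\sqrt d+1/d\lesssim\delta/\sqrt n.\tag{5.1}$$
Choose $\Xi$ uniformly from this family. With $m=2n$ and $\Gamma$ as in Section 2.2, set
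$$X=Y_0+\sigma\Gamma,\qquad Y_0=Y_\Xi+\mathbf1\mathbf1^T/m,\qquad\sigma=\frac1{4m\sqrt{\log m}}.$$
The matrix $Y_0$ has a nonnegative factor with at most $k$ columns. With probability $1-o(1)$, $X$ is nonnegative and $\|X\|_F\lesssim1$.

We next show that no factorization can fit the noise. Chevet's inequality and Lemma 3.2(a), with $F=I$ and $v=\mathbf1$, give
$$\mathbb E\sup_{h\in K_v}|h^T\Gamma h|\lesssim k^{1/4}\sqrt{\log(2k)/m}.$$
By Lemma 3.1, with probability at least $0.99$ every $H\ge0$ satisfies $|\langle\sigma\Gamma,Y\rangle|\lesssim k^{-1/4}\|Y\|_F$.

On these events, an output that satisfies (2.2) has $\|Y\|_F\lesssim1$ and
$$\|Y-Y_0\|_F^2\le2\langle\sigma\Gamma,Y-Y_0\rangle+\epsilon\|X\|_F^2\le C_1(\epsilon+k^{-1/4}),$$
where $C_1\ge1$ does not depend on $\delta$. Choose $\delta^2=5C_1(\epsilon+k^{-1/4})$, which is admissible for $k\ge C$ and $\epsilon\le c$. Then $\|Y-Y_0\|_F<\delta/2$, so by (5.1) the output identifies $\Xi$.

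The algorithm therefore identifies $\Xi$ with probability at least $1/2$. By averaging, we may assume that it is deterministic. If it makes $T$ products, then Fano's inequality, (2.7) and (5.1) give
$$\frac{T\delta^2}{n\sigma^2}\gtrsim N\gtrsim\frac{n^{3/2}}{\delta^2}.$$
Hence $T\gtrsim\sqrt n/(\delta^4\log n)$, which is the claimed bound. $\square$

**Discussion.** Both constraints on the factors are needed for the saving. Let
$$X=2\cdot\mathbf1\mathbf1^T+4\sqrt k\,I+\Sigma+\Gamma/(4\sqrt{\log k})$$
have order $k$. Here $\Sigma$ ranges over $e^{ck^2}$ symmetric sign matrices of norm at most $3\sqrt k$, at pairwise Frobenius distance $\Omega(k)$. With high probability $X$ is nonnegative and positive semidefinite, with $\|X\|_F\lesssim k$. It then has an exact rank-$k$ NMF and an exact rank-$k$ symmetric factorization with signed entries. For either problem, a small constant additive error identifies $\Sigma$. By (2.7) and Fano's inequality, this takes $\Omega(k/\log k)$ products.

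## 6. SymNMF with Relative Error

### 6.1. The Upper Bound

For relative error we use the fact that a stationary point is nearly determined by its coordinates in a leading eigenspace of $X$. The proof adds two optimality conditions, as in the perturbation bound for quadratic programs [7] used in [9].

**Lemma 6.1.** *Let $H$ be a stationary point of $f$ on $H\ge0$. Given matrices $X'$ and $B$, let $H'$ minimize $\frac14\|Z^TZ\|_F^2-\langle X'H+B,Z\rangle$ over $Z\ge0$. Then*
$$\|HH^T-H'H'^T\|_F\le8\sqrt k\|X-X'\|+4k^{1/6}\|B\|_F^{2/3}.$$

*Proof.* Put $\Delta=H-H'$, $A=H^TH$, $A'=H'^TH'$ and $z=\|\Delta H^T\|_F+\|\Delta H'^T\|_F$. The two optimality conditions give
$$\langle HA-H'A',\Delta\rangle\le\langle X-X',\Delta H^T\rangle-\langle B,\Delta\rangle.$$
Direct expansion shows that the left side equals
$$\tfrac12\big(\|\Delta H^T\|_F^2+\|\Delta H'^T\|_F^2+\|A-A'\|_F^2\big)\ge z^2/4.$$
The matrix $\Delta H^T$ has rank at most $k$, and $\|\Delta\|_F^2\le\sqrt k\|\Delta\Delta^T\|_F\le\sqrt k\,z$. Hence
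$$z^2/4\le\sqrt k\|X-X'\|z+k^{1/4}\|B\|_F\sqrt z.$$
One of the terms on the right is at least $z^2/8$, which gives the stated bound for $z$. Finally, $\|HH^T-H'H'^T\|_F\le z$. $\square$

**Lemma 6.2.** *Fix symmetric matrices $E,D$ and a number $u>0$. Let $D'$ be $D$ with its eigenvalues of magnitude above $\|D\|_F\sqrt{s/u}$ removed. With probability at least $1-2e^{-u}$, a Gaussian sketch $S$ satisfies*
$$|\operatorname{tr}(SED'S^T)-\langle E,D\rangle|\le C\|E\|\|D\|_F\sqrt{u/s}.$$

*Proof.* The nuclear norm of $D-D'$ is at most $\|D\|_F\sqrt{u/s}$, which bounds $\langle E,D-D'\rangle$. Apply (2.6) to $ED'$. $\square$

*Proof of Theorem 2.4(a).* Put $L=\log(2k/(\epsilon\zeta))$ and $\theta=(\zeta/(CkL))^{3/2}$. Let $s=4^Jk$ be of order $CkL^{3/2}/\epsilon$. If $m\le4s$, read all of $X$. Otherwise proceed as follows.

*Deflation.* Multiply $X$ by $4s$ Gaussian vectors, and let $\Pi$ project onto the orthogonal complement of the results. Put $E=\Pi X\Pi$ and $\hat X=X-E$. A second round of at most $4s$ products determines $\hat X$, and $\|\hat X\|_F\le\|X\|_F$.

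The Eckart–Young theorem gives $\sum_{i>k}\sigma_i(X)^2\le\upsilon^2$. Therefore $\sigma_{l+1}(X)\le\upsilon/\sqrt{l-k}$ for $l>k$. By [8, Theorem 10.6],
$$\mathbb E\|E\|\lesssim\sigma_{2s+1}(X)+s^{-1/2}\Big(\sum_{i>2s}\sigma_i(X)^2\Big)^{1/2}\lesssim\upsilon/\sqrt s.$$

Also compute $XS^T$ and $XS'^T$ for two independent Gaussian sketches with $s$ rows. These determine $ES^T$ and $ES'^T$. Put $\eta=2\|ES'^T\|$. With probability at least $0.95$,
$$\|E\|\le\eta\lesssim\upsilon/\sqrt s,$$
and $\|XS'^T\|_F$ is within a factor of two of $\|X\|_F$. The lower bound on $\eta$ comes from applying $S'$ to a leading eigenvector of $E$. The upper bound comes from Chevet's inequality and $\mathbb E\|E\|_F\lesssim\upsilon$ [8, Theorem 10.5]. We condition on these events and rescale so that $\frac14\le\|X\|_F\le1$.

*A chain for each candidate.* For $0\le b\le J$, let $\hat X_b=U_b\Lambda_bU_b^T$ be a best approximation of $\hat X$ of rank $l_b=2\cdot4^bk$. Weyl's inequality gives
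$$\|X-\hat X_b\|\le2\|E\|+\sigma_{l_b+1}(X)\lesssim2^{-b}\upsilon/\sqrt k.\tag{6.1}$$
Let $\mathscr H$ be a finite $\theta$-net of $\{H\ge0:\|H\|\le1\}$ in the Frobenius norm. For $H\in\mathscr H$, round $U_b^TH$ to a point $C_b$ of a fixed $\theta$-net of the Frobenius ball of radius $\sqrt k$. This net can be chosen with at most $(3\sqrt k/\theta)^{kl_b}$ points.

For each value of $C_b$, fix a minimizer $H_b$ of $\frac14\|Z^TZ\|_F^2-\langle U_b\Lambda_bC_b,Z\rangle$ over $Z\ge0$. Set
$$Y_b=H_bH_b^T,\qquad Y_{-1}=\hat X_0,\qquad D_b=Y_b-Y_{b-1}.$$
As $H$ varies, $D_b$ takes $\exp(O(kl_bL))$ values, all independent of $S$. Apply Lemma 6.2 with $u=Ckl_bL$ and take a union bound. With probability at least $0.99$ we obtain estimates $e(D_b)$ such that, for all $H$ and $b$,
$$|e(D_b)-\langle E,D_b\rangle|\le\beta_b\|D_b\|_F,\qquad\beta_b=C\eta\sqrt{kl_bL/s}\lesssim2^bk\sqrt L\,\upsilon/s.$$

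*Selection.* Both of the following quantities can be computed:
$$\tilde f(H)=\|\hat X-Y\|_F^2-2\sum_be(D_b),\qquad\pi(H)=2\sum_b\beta_b\|D_b\|_F+2\sqrt{2k}\,\eta\|Y-Y_J\|_F.$$
Since $Y=Y_{-1}+\sum_bD_b+(Y-Y_J)$, the difference $f(H)-\tilde f(H)$ is within $\pi(H)$ of a constant independent of $H$. Return a minimizer $\hat H$ of $\tilde f+\pi$ over $\mathscr H$. It satisfies
$$f(\hat H)\le f(H)+2\pi(H)\quad\text{for every }H\in\mathscr H.$$

Take $H$ within $\theta$ of $H^*$. Then $\|Y-Y^*\|_F\le2\theta$ and $\|U_b\Lambda_bC_b-\hat X_bH^*\|_F\le2\theta$. Lemma 6.1 and (6.1) give
$$\|Y^*-Y_b\|_F\lesssim2^{-b}\upsilon+k\theta^{2/3},\qquad0\le b\le J.$$
The matrix $Y^*-Y_{-1}$ has rank at most $3k$, so its Frobenius norm is at most $\upsilon+\sqrt{3k}\|X-\hat X_0\|\lesssim\upsilon$. Substitution yields
$$f(\hat H)-\upsilon^2\lesssim\frac{(J+1)k\sqrt L}{s}\upsilon^2+k\sqrt L\,\theta^{2/3}.$$
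Our choices of $s$ and $\theta$ give (2.3). $\square$

### 6.2. The Lower Bound

We hide vectors of signs near the column space of a Gaussian matrix. Such vectors can be made nonnegative by a small shift, whereas typical vectors in that space cannot. The first step is to show that products do not locate them.

Fix $\nu\in(0,1/2)$ and put $\rho=\sqrt{1-\nu^2}$.

**Lemma 6.3.** *There is $c_\nu>0$ for which the following holds whenever $d$ is large and $d\le n\le4d/\nu^2$. Let*
$$G=G_0(I-ww^T)+(\rho r+\nu g)w^T.$$
*Here $G_0\in\mathbb R^{n\times d}$ and $g\in\mathbb R^n$ are standard Gaussian, $r$ is uniform on $\{\pm1\}^n$, $w$ is a uniform unit vector, and all four are independent. Suppose that an algorithm makes $T\le c_\nu d$ products with $G$ or $G^T$ and returns an orthogonal projector $P_{\rm out}$ of rank at most $c_\nu d$. Then $\mathbb E\|P_{\rm out}w\|^2\le\nu^2$.*

*Proof.* We may assume that the algorithm is deterministic. We compare with the null law, under which $G$ is standard Gaussian and independent of $w$.

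*The likelihood ratio.* Let $\varphi_\Sigma$ denote the density of $N(0,\Sigma)$. Given $w$, the likelihood ratio of $G$ depends only on $x=Gw$, and it equals
$$\mathbb E_r\frac{\varphi_{\nu^2I}(x-\rho r)}{\varphi_I(x)}=\mathbb E_r\frac{\varphi_{\nu^2I}(r-\rho x)}{\varphi_I(r)}.$$
After $t$ products, let $P,Q$ be the query projectors of Section 2.2. Put $\bar G_t=G-P^\perp GQ^\perp$, $\mu=\bar G_tw$ and $\omega=\|Qw\|$. Under the null law, given $w$ and the transcript, $x\sim N(\mu,(1-\omega^2)P^\perp)$. The likelihood ratio of the transcript is therefore
$$\mathcal L_t=\mathbb E_r\frac{\varphi_\Sigma(r-\rho\mu)}{\varphi_I(r)},\qquad\Sigma=\nu^2I+\rho^2(1-\omega^2)P^\perp.$$

Let $a=1-\rho^2\omega^2$. Then $\Sigma\preceq aI$ and $(\det\Sigma)^{-1/2}\le\nu^{-t}a^{-n/2}$. Using $\|r\|^2=n$ and $\mathbb E_re^{\langle r,y\rangle}\le e^{\|y\|^2/2}$, we get
$$\mathcal L_t\le\nu^{-t}\big(a^{-1}e^{1-1/a}\big)^{n/2}\exp\Big(\frac{\rho^2\|\mu\|^2(1-a)}{2a^2}\Big).$$
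The middle factor is at most one. Hence
$$\mathcal L_t\le\nu^{-t}\exp(2\omega^2\|\mu\|^2)\qquad\text{whenever }\omega^2\le1/2.\tag{6.2}$$

*The first large overlap.* For $0\le t\le T$, let $\mathscr V_t$ be spanned by the vectors multiplied by $G$ among the first $t+1$ queries, together with the answers to products with $G^T$ among the first $t$. For $t=T$, use the range of $P_{\rm out}$ in place of the next query.

The first $t$ answers determine $\mathscr V_t$. This space contains the row space of $\bar G_t$ and has dimension at most $2c_\nu d+1$. Let $\omega_t$ be the length of the projection of $w$ onto $\mathscr V_t$, and set $\omega_{-1}=0$. At time $t$ we have $\omega\le\omega_{t-1}$ and $\|\mu\|\le\|\bar G_t\|\omega_t$.

Put $\theta=\nu/64$ and define the event
$$\mathscr A_t=\{\omega_{t-1}\le\theta<\omega_t,\ \|\bar G_t\|\le8\sqrt n\}.$$
Since $128n\theta^2\le d/8$, on this event (6.2) gives
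$$\mathcal L_t\le\nu^{-T}e^{d\omega_t^2/8}\le\nu^{-T}e^{-d\theta^2/8}e^{d\omega_t^2/4}.$$
Under the null law, $w$ is independent of $\mathscr V_t$. Write a standard Gaussian vector as its length times $w$, and apply Jensen's inequality to the squared length. This shows that $\mathbb E_we^{d\omega_t^2/4}\le2^{\dim\mathscr V_t/2}$. Under the planted law, therefore,
$$\Pr(\mathscr A_t)\le\nu^{-c_\nu d}\,e^{-d\theta^2/8}\,2^{c_\nu d+1},$$
which is exponentially small in $d$ when $c_\nu$ is small.

With probability $1-o(1)$, $\|\bar G_t\|\le2\|G\|\le8\sqrt n$ for all $t$. A union bound over $t$ gives $\Pr(\omega_T>\theta)=o(1)$. The lemma follows from $\|P_{\rm out}w\|\le\omega_T$. $\square$

*Proof of Theorem 2.4(b).* For a standard normal $\xi$, define $c_0\in(0,0.01)$ by $(4c_0)^2=\mathbb E(\xi/4+6)_-^2$. We take $\nu$ small in terms of $c_0$, and then $\epsilon$ small in terms of $\nu$. The constants $C$ below do not depend on $\nu$. Put
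$$p=k-1,\qquad d=\lceil\nu k/\epsilon\rceil,\qquad n=\lceil d/\nu^2\rceil.$$

*The input.* Independently choose a uniform $W\in\mathbb R^{d\times p}$ with orthonormal columns, a uniform $R\in\{\pm1\}^{n\times p}$, and a standard Gaussian $G_0\in\mathbb R^{n\times d}$. Put
$$D=\rho R-(1-\nu)G_0W,\qquad G=G_0+DW^T,\qquad V=G_0/\sqrt n.$$
Thus $GW=\rho R+\nu G_0W$. With $\alpha=2\sqrt{p/n}$, define
$$M=\frac1{\sqrt n}\begin{bmatrix}0&G\\G^T&0\end{bmatrix},\quad v=\begin{bmatrix}\alpha\mathbf1_n\\n\mathbf1_d\end{bmatrix},\quad\bar v=\begin{bmatrix}v\\n^{10}\end{bmatrix},\quad X=\bar v\bar v^T+\begin{bmatrix}M&0\\0&0\end{bmatrix}.$$

Let $\mathscr C=\{z\in\mathbb R^n:z_i\ge-6/\sqrt n\text{ for all }i\}$. With probability $1-o(1)$,
$$\|V\|\le1+2\nu,\qquad\|R^TR/n-I\|\le C\nu,\qquad\operatorname{dist}(Vy,\mathscr C)\ge c_0\ \text{ for all }\|y\|\ge\tfrac14.\tag{6.3}$$
The first two bounds are standard. For the third, fix $y$ with $\|y\|=1/4$. The distance has mean square $(4c_0)^2$ and is $n^{-1/2}$-Lipschitz in $G_0$. It is therefore at least $3c_0$, except with probability $e^{-cc_0^2n}$. Since $d\le\nu^2n$, we can take a union bound over a $c_0$-net of this sphere with at most $c_0^{-d}$ points. The bound $\|V\|\le2$ extends the claim to the whole sphere. It extends to longer vectors because $\mathscr C$ is convex and contains $0$.

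Assume (6.3) from now on. Then $\|D\|\le4\sqrt n$, $\|M\|\le6$ and $\|M\|_F^2\le72d$. Since $\alpha n\ge6$, the matrix $X$ is nonnegative.

For a matrix $Z$ with row blocks $Z_1$ and $Z_2$ of heights $n$ and $d$, define its gain by
$$\mathcal G(Z)=\|M\|_F^2-\|M-ZZ^T\|_F^2=\frac4{\sqrt n}\langle Z_1,GZ_2\rangle-\|Z^TZ\|_F^2.$$

*A good factorization exists.* Take $Z_1=R/\sqrt{2n}$ and $Z_2=W/\sqrt2$. By (6.3),
$$\mathcal G(Z)\ge2p(\rho-2\nu)-p(1+C\nu)\ge p-C\nu k.$$
Append a zero row to obtain $\bar Z$, and note that $|\bar Z_{ij}|\le\bar v_i/(2\sqrt p)$. With $e=\mathbf1_p/\sqrt p$, consider
$$H=\Big[\frac{\bar v-\bar Ze}{\sqrt2},\ \ \frac{\bar ve^T}{\sqrt2}+\bar Z-\Big(1-\frac1{\sqrt2}\Big)\bar Zee^T\Big].$$
This matrix has $k$ columns and satisfies $HH^T=\bar v\bar v^T+\bar Z\bar Z^T$. It is nonnegative because $|\bar Ze|\le\bar v/2$ and $\frac1{\sqrt2}>\frac12(2-\frac1{\sqrt2})$. Therefore
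$$\upsilon^2\le\|M\|_F^2-p+C\nu k.\tag{6.4}$$

*A successful output has large gain.* Now let $H$ satisfy (2.3). For small $\epsilon$ we have $\zeta\|X\|_F^2\le4\zeta n^{40}\le\nu$ and $\epsilon\upsilon^2\le C\nu k$. In particular $f(H)\le n^2$.

Let $q\ge0$ be the last row of $H$, normalized and written as a column. Let $\tilde v$ and $Z$ consist of the first $n+d$ rows of $Hq$ and of $H(I-qq^T)$. Then $Zq=0$, and the leading block of $Y$ is $\tilde v\tilde v^T+ZZ^T$.

The vector $Hq$ is the last column of $Y$ divided by the square root of its last entry. Since $\|X-Y\|_F\le n$ and $\|v\|\le n^2$, it follows that $\|\tilde v-v\|\lesssim n^{-9}$. Consequently $\|M-ZZ^T\|_F^2\le f(H)+1/n$. Together with (6.4) and $H\ge0$, this gives
$$\mathcal G(Z)\ge p-C\nu k,\qquad(Z_1)_{ij}\ge-2\alpha q_j.\tag{6.5}$$
Since $\mathcal G(Z)\ge0$ and $\|M\|\le6$, we also have $\|ZZ^T\|_F\le12\sqrt k$ and $\|Z\|_F^2\le12k$.

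*Few products give small gain.* A product with $X$ can be simulated by one product with $G$ and one with $G^T$. Suppose that the algorithm makes at most $c_\nu d/4$ products with $X$. Let $P$ project onto the column space of rows $n+1,\dots,n+d$ of its output. Then $PZ_2=Z_2$, and $\operatorname{rank}P\le k\le c_\nu d/2$ for small $\epsilon$.

Fix a column $w_j$ of $W$. Reveal the other columns and their images under $G$. On their orthogonal complement, which has dimension at least $d/2$, $G$ has the law of Lemma 6.3. Projecting the queries and the output onto this complement shows that $\mathbb E\|Pw_j\|^2\le\nu^2$. Hence $\|PW\|_F\le10\nu\sqrt k$ with probability at least $0.99$. On that event,
$$\frac{|\langle Z_1,DW^TZ_2\rangle|}{\sqrt n}\le\frac{\|D\|}{\sqrt n}\|PW\|_F\|Z_1Z_2^T\|_F\le C\nu k.$$
By (6.3) and $Zq=0$,
$$4\langle Z_1,VZ_2\rangle\le2\|Z\|_F^2-2\|Z_1-VZ_2\|_F^2+C\nu k,$$
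$$2\|Z\|_F^2-\|Z^TZ\|_F^2=p-\|Z^TZ-(I-qq^T)\|_F^2.$$
Combining these three relations gives
$$\mathcal G(Z)\le p+C\nu k-2\|Z_1-VZ_2\|_F^2-\|Z^TZ-(I-qq^T)\|_F^2.\tag{6.6}$$

At least $k/2$ indices $j$ satisfy $q_j^2\le\min\{1/2,2/k\}$. Fix such an index, and let $z_1,z_2$ be the $j$th columns of $Z_1,Z_2$. By (6.5), $z_1\in\mathscr C$. There are two cases.

- If $\|z_1-Vz_2\|\ge c_0$, this column contributes at least $c_0^2$ to the first subtracted term of (6.6).
- Otherwise (6.3) gives $\|z_2\|<1/4$, and then $\|z_1\|\le1/3$. The $j$th diagonal entry of $Z^TZ-(I-qq^T)$ is below $-1/4$, so it contributes at least $c_0^2$ to the second subtracted term.

Thus $\mathcal G(Z)\le p+C\nu k-c_0^2k/2$. For small $\nu$ this contradicts (6.5). The input is nonnegative with probability $1-o(1)$, yet the algorithm succeeds with probability at most $0.01+o(1)$. A correct algorithm therefore needs more than $c_\nu d/4=\Omega(k/\epsilon)$ products. $\square$

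## 7. Conclusion

At fixed accuracy in the normalized residual, rank-$k$ SymNMF is determined by about $\sqrt k$ products with the data, and it can be posed on an input of rank about $\sqrt k$. At relative error $1+\epsilon$ it takes about $k/\epsilon$ products. In terms of access to the data, SymNMF is therefore cheaper than unconstrained low-rank approximation at modest accuracy and more expensive at high relative accuracy.

The results are asymptotic, and we have not tested the methods numerically. Two questions remain open. The first is whether a low-rank matrix model can be built in polynomial time from $\tilde O(\sqrt k/\epsilon^2)$ products, which would combine Theorems 2.2(a) and 2.3(a). The second is the exact cost of additive error for $\epsilon<k^{-1/4}$. Up to logarithms, our bounds place it between $k$ and $\min\{\sqrt k/\epsilon^2,k/\epsilon\}$.
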